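# A short proof of local convergence for the Proximal Levenberg–Marquardt method

Claude

*Autonomous unpublished manuscript*

## Table of Contents

- Introduction
- 1 Preliminaries
- 2 The Proximal Levenberg–Marquardt method
  - 2.1 The iteration
  - 2.2 Convergence analysis
  - 2.3 Comparison with earlier results
- Conclusions & Outlook
- Bibliography

## Introduction

Fitting a nonlinear model under a convex penalty or constraint leads to the problem

$$\min_{x}\ \Phi(x):=\frac12\|F(x)\|^2+J(x), \tag{P}$$

where $F$ is differentiable and $J$ is convex, possibly non-smooth. The *Proximal Gauss–Newton (PGN) method* of Salzo and Villa [2] linearizes $F$ at the current point and minimizes the resulting convex function. Its *Levenberg–Marquardt variant (PGN-LM)* also penalizes the squared length of the step, with a damping parameter $\lambda_k$.

The main theorem of Graziani's thesis [1, Theorem 2.4] states that PGN-LM converges linearly near a local minimizer $x_*$, with an explicit radius and rate. It assumes that, around $x_*$, the Jacobian $F'$ is $L$-Lipschitz and $F'^\top F'\succeq\sigma I$, that the damping parameters are bounded, and that $L\|F(x_*)\|<\sigma$. Every step is computed exactly and accepted. For $J=0$, results of this type are classical [4, Section 10.2], [5].

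The proof in [1], the only one of this theorem known to us, writes $x_*$ as a fixed point of a proximal map in a variable metric. It then applies non-expansiveness in that metric and converts back to the Euclidean norm. The analyses of PGN in [2, 3] take the same route, with additional perturbation bounds for pseudoinverses and for the metric.

In this paper we prove the theorem, with the same hypotheses and constants, without any of these tools. We compare slopes at the two ends of the segment from $x_*$ to the next iterate, apply the Cauchy–Schwarz inequality, and bound a weighted mean of two numbers. The argument also gives a stronger conclusion: convergence holds on every ball centered at $x_*$ on which the hypotheses hold and whose radius is at most

$$r_*=\frac{2\,(\sigma-L\|F(x_*)\|)}{L\sqrt\sigma}.$$

Unlike the radius in [1], this number involves neither the damping parameters nor $\|F'(x_*)\|$.

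Two ingredients are borrowed. Comparing two optimality inequalities is the usual monotonicity argument for convex functions. It underlies the non-expansiveness of proximal maps and appears, for instance, in [2, 6, 7]. Splitting the error into a Taylor remainder and a variation of the Jacobian is classical [4], and is also done in [1]. What we add is the way they are combined. The Jacobian is left acting on the new error, so that it enters through a single scalar, and the damping then appears as a weight in an average.

The paper has three further parts:

- **Chapter 1** proves the two elementary facts that we need.
- **Chapter 2** defines the method, proves the theorem, and compares the argument with earlier ones.
- **Conclusions & Outlook** reviews the result and its limits.

## Chapter 1. Preliminaries

We use the Euclidean norm for vectors and the induced norm for matrices. The open ball with center $x$ and radius $r$ is $B_r(x)$. Throughout, $\Omega\subseteq\mathbb R^n$ is open, $F\colon\Omega\to\mathbb R^m$ is differentiable, and $J\colon\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. Both lemmas below are textbook facts.

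**Lemma 1.1** (First-order optimality)**.** *Let $p\in\operatorname{dom}J$ be a local minimizer of $g+J$, where $g$ is differentiable at $p$. Then*

$$\langle\nabla g(p),\,p-z\rangle\le J(z)-J(p)\qquad\text{for all } z\in\operatorname{dom}J.$$

*Proof.* Put $p_s=p+s(z-p)$. For small $s>0$, minimality and convexity give
$$g(p)-g(p_s)\le J(p_s)-J(p)\le s\,\big(J(z)-J(p)\big).$$
Divide by $s$ and let $s\to0$. □

**Lemma 1.2** (Taylor remainder)**.** *If $F'$ is $L$-Lipschitz on the segment $[x_*,x]\subseteq\Omega$ and $e=x-x_*$, then*

$$\|F(x_*)-F(x)+F'(x)e\|\le\frac L2\|e\|^2.$$

*Proof.* The vector on the left equals $\int_0^1\big(F'(x)-F'(x_*+se)\big)e\,ds$, and the integrand has norm at most $L(1-s)\|e\|^2$. □

## Chapter 2. The Proximal Levenberg–Marquardt method

### 2.1 The iteration

Given $x_k\in\Omega$ and $\lambda_k\ge0$, set $H_k=F'(x_k)^\top F'(x_k)+\lambda_kI$. When $H_k$ is positive definite, the PGN-LM step is

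$$x_{k+1}=\operatorname{prox}_J^{H_k}\big(x_k-H_k^{-1}F'(x_k)^\top F(x_k)\big), \tag{2.1}$$

where $\operatorname{prox}_J^{H}(w)$ is the minimizer of $z\mapsto J(z)+\frac12\langle H(z-w),z-w\rangle$. Expanding the square shows that $x_{k+1}$ is the minimizer of $m_k+J$, with

$$m_k(z):=\frac12\|F(x_k)+F'(x_k)(z-x_k)\|^2+\frac{\lambda_k}{2}\|z-x_k\|^2. \tag{2.2}$$

This minimizer exists and is unique, because $m_k+J$ is proper, lower semicontinuous and strongly convex. We use only this description of the step.

### 2.2 Convergence analysis

Part (ii) of the next theorem is Theorem 2.4 of [1], where $\sigma$ is written $\sigma_{\min}$. Part (i) is the stronger statement that the proof produces.

**Theorem 2.1** (Local convergence of PGN-LM)**.** *Let $x_*\in\operatorname{dom}J$ be a local minimizer of $\Phi$, and let $U\subseteq\Omega$ be open and star-shaped with respect to $x_*$. Set $\theta:=\|F(x_*)\|$ and $\delta:=\|F'(x_*)\|$. Assume that:*

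1. *$F'$ is Lipschitz continuous on $U$ with constant $L>0$;*
2. *$\lambda_{\min}\big(F'(x)^\top F'(x)\big)\ge\sigma>0$ for all $x\in U$;*
3. *$0\le\underline\lambda\le\lambda_k\le\overline\lambda$ for all $k$;*
4. *$L\theta<\sigma$.*

*Then the following statements hold.*

*(i) Define*

$$\rho(t):=\frac{\overline\lambda+L\theta+\frac12L\sqrt\sigma\,t}{\overline\lambda+\sigma},\qquad r_*:=\frac{2(\sigma-L\theta)}{L\sqrt\sigma}.$$

*Let $0<r\le r_*$ with $B_r(x_*)\subseteq U$, and let $x_0\in B_r(x_*)$. Then the sequence (2.1) is well defined, remains in $B_r(x_*)$, and satisfies*

$$\|x_{k+1}-x_*\|\le\rho_0\,\|x_k-x_*\|\quad\text{for all }k\ge0,\qquad \rho_0:=\rho(\|x_0-x_*\|)<1.$$

*(ii) Define*

$$q(t):=\frac{tL(\delta+Lt)}{2(\sigma+\underline\lambda)}+\frac{\overline\lambda+L\theta}{\overline\lambda+\sigma},\qquad \bar r:=\sup\{t\ge0:q(t)<1\}.$$

*Then $\bar r>0$. Let $0<r<\bar r$ with $B_r(x_*)\subseteq U$, and let $x_0\in B_r(x_*)$. Then the sequence (2.1) is well defined, remains in $B_r(x_*)$, and satisfies*

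$$\|x_{k+1}-x_*\|\le q_0^{\,k+1}\|x_0-x_*\|\quad\text{for all }k\ge0,\qquad q_0:=q(\|x_0-x_*\|)<1.$$

*Proof.* (i) Suppose that $x_k\in B_r(x_*)$, so that $x_{k+1}$ exists by assumption 2. Write

$$A=F'(x_k),\qquad \lambda=\lambda_k,\qquad e=x_k-x_*,\qquad t=\|e\|,\qquad u=x_{k+1}-x_*.$$

We claim that $\|u\|\le\rho(t)\,t$, and we may assume $u\ne0$.

Apply Lemma 1.1 to $m_k$ at $x_{k+1}$ with $z=x_*$, and to $\frac12\|F\|^2$ at $x_*$ with $z=x_{k+1}$. Since $x_{k+1}-x_k=u-e$, this gives

$$\langle F(x_k)+A(u-e),\,Au\rangle+\lambda\langle u-e,\,u\rangle\ \le\ J(x_*)-J(x_{k+1})\ \le\ \langle F(x_*),\,F'(x_*)u\rangle.$$

Drop the middle term and rearrange. By the Cauchy–Schwarz inequality, Lemma 1.2 and assumption 1,

$$
\begin{aligned}
\|Au\|^2+\lambda\|u\|^2&\le\langle F(x_*)-F(x_k)+Ae,\,Au\rangle+\langle F(x_*),\,(F'(x_*)-A)u\rangle+\lambda\langle e,u\rangle\\
&\le\tfrac12Lt^2\,\|Au\|+(L\theta+\lambda)\,t\,\|u\|.
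\end{aligned}\tag{2.3}
$$

Put $a=\|Au\|/\|u\|$, so that $a\ge\sqrt\sigma$ by assumption 2. Put also $\gamma=\frac{Lt}{2\sqrt\sigma}+\frac{L\theta}{\sigma}$, so that $\gamma<1$ because $t<r_*$. Dividing (2.3) by $(a^2+\lambda)\|u\|$ yields

$$\|u\|\ \le\ \frac{\frac12Lta+L\theta+\lambda}{a^2+\lambda}\;t\ \le\ \frac{\gamma a^2+\lambda}{a^2+\lambda}\;t\ \le\ \frac{\gamma\sigma+\overline\lambda}{\sigma+\overline\lambda}\;t\ =\ \rho(t)\,t. \tag{2.4}$$

The second inequality uses $a\le a^2/\sqrt\sigma$ and $1\le a^2/\sigma$. In the third, both fractions are weighted means of $\gamma<1$ and $1$, and the relative weight of $1$ increases from $\lambda/a^2$ to $\overline\lambda/\sigma$. This proves the claim.

The function $\rho$ is increasing and $\rho(r_*)=1$, so $\rho_0<1$. If $\|x_k-x_*\|\le\|x_0-x_*\|$, the claim gives $\|x_{k+1}-x_*\|\le\rho_0\|x_k-x_*\|\le\|x_0-x_*\|$. Statement (i) follows by induction.

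(ii) The function $q$ is continuous and increasing with $q(0)<1$. Hence $\bar r>0$ and $q<1$ on $[0,\bar r)$. Assumption 2 at $x_*$ gives $\sqrt\sigma\le\delta$, which together with $\underline\lambda\le\overline\lambda$ gives $\rho\le q$. Therefore $\bar r\le r_*$ and $\rho_0\le q_0<1$, and (ii) follows from (i). □

### 2.3 Comparison with earlier results

The following remarks are not needed for the proof.

**Remark 2.2** (What has been removed)**.** Besides the Taylor estimate and the optimality of $x_*$, the proof in [1] uses:

- a fixed-point equation for $x_*$, derived from the resolvent form of $\operatorname{prox}_J^{H_k}$;
- the non-expansiveness of that map in the norm induced by $H_k$;
- the matrices $H_k^{\pm1/2}$, a lemma comparing the two norms, and a spectral bound on $H_k^{-1}$;
- an upper bound on $\|F'(x_k)\|$.

None of these is used above. The first three are replaced by the first display of the proof. The fourth arises in [1] from bounding the norm of $F'(x_k)^\top$ times the Taylor remainder. In (2.3) the remainder is paired with $Au$ instead, and it is absorbed by the term $\|Au\|^2$ on the left.

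**Remark 2.3** (The radius)**.** In (2.4), $\gamma$ is the bound on the contraction factor of the undamped step. Damping averages it with $1$, which weakens the rate but keeps it below $1$. This is why $r_*$ does not depend on the parameters $\lambda_k$. Dropping the quadratic term of $q$ shows that

$$\bar r\ \le\ \frac{\sqrt\sigma}{\delta}\cdot\frac{\sigma+\underline\lambda}{\sigma+\overline\lambda}\cdot r_*.$$

Thus (i) improves most on (ii) when the Jacobian is ill-conditioned or the damping varies widely, provided that $U$ contains the larger ball.

**Example 2.4** (The limiting rate is attained)**.** Take $n=1$, $J=0$, $\lambda_k\equiv\lambda\ge0$, and

$$F(x)=\big(\sqrt\sigma\,x,\ \theta-\tfrac12Lx^2\big),\qquad 0\le L\theta\le\sigma.$$

Then $x_*=0$ minimizes $\Phi$, assumptions 1–3 hold on $U=\mathbb R$ with $\overline\lambda=\lambda$, and (2.1) reads

$$x_{k+1}=\frac{\lambda+L\theta+\frac12L^2x_k^2}{\lambda+\sigma+L^2x_k^2}\;x_k.$$

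For $x_0\ne0$ the iterates tend monotonically to $0$, and $x_{k+1}/x_k\to(\lambda+L\theta)/(\lambda+\sigma)$. Hence the constant $\rho(0)=q(0)$ cannot be lowered. When $L\theta=\sigma$ the ratio tends to $1$, so linear convergence fails if equality is allowed in assumption 4.

## Conclusions & Outlook

The local convergence theorem of [1] follows, with its original constants, from the single estimate (2.3) and a bound on a weighted mean. Under the same hypotheses, the argument gives a rate that is no worse, and a radius that is independent of the damping and of $\|F'(x_*)\|$. Two matters are left open:

- **Step acceptance and inexact steps.** Like the theorem in [1], ours concerns exact steps that are always accepted. It does not cover the acceptance test or the multilevel variants described there.
- **Optimality of the radius.** Example 2.4 settles the limiting rate. We have not determined whether $r_*$ is the largest possible radius for given $L$, $\sigma$, $\theta$ and damping bounds.
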